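# The Price of Frontier Superposition: Cosine Law and Birthday Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

*Frontier superposition* keeps all vertices reached by a breadth-first search in one hidden state. Gu and Fu (2026) study its training on sparse Erdős–Rényi graphs, assuming a width above the frontier size $k=(np)^D$. We determine how far this width can be lowered on the same graphs. At polylogarithmic depth and precision, and up to polylogarithmic factors, the optimal width is $k$ for recovering their ideal state, $\min(k,\sqrt n)$ for their task of naming the least reachable vertex, and $\sqrt k$ for deciding which of two candidates is reachable. The lower bounds are average-case. They allow arbitrary heads, MLPs and memory, provided each edge token describes only its own edge. The first follows from a *cosine law*, which bounds the overlap with the ideal state in every embedding dimension. The other two follow from a *birthday barrier*, a communication lower bound for short paths in sparse random graphs. Below each threshold we also find the limiting optimal score. For two candidates it is $\frac12+\frac14\mathbb E|W-W'|$, where $W,W'$ are independent Galton–Watson martingale limits. A one-head cascade with a Möbius MLP matches all three thresholds.

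## 1 Introduction

Zhu et al. (2025a) showed that a transformer can advance a whole breadth-first frontier in each step. Gu and Fu (2026) study how to train this mechanism on $G(n,\lambda/n)$, where the depth-$D$ frontier has size of order $k=\lambda^D$. Their hypothesis (R3) asks for width $d\ge k\log n$, and they state that narrower networks retrieve only $O(\log d/\log\lambda)$ steps.

Counting states does not show that this cost is necessary. A low-dimensional superposition takes few bits to write down, and a network could answer a reachability question without storing the frontier. Worst-case lower bounds do not settle the matter either, since random graphs offer statistical shortcuts. We determine the cost for three tasks.

| Task | Optimal width, up to logarithms | Best score below the threshold |
|---|---|---|
| Recover the ideal state | $k$ | $\xi$ |
| Name the least reachable vertex | $\min(k,\sqrt n)$ | $\xi$ |
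| Choose between two candidates | $\sqrt k$ | $\frac12+\frac14\mathbb E\lvert W-W'\rvert$ |

Here $\xi$ is the limiting probability that the search dies out. It is about $0.203$ at $\lambda=2$.

**Representation: the cosine law.** A network that receives $C$ bits through attention has size-weighted overlap $\tilde O(\sqrt{C/k}+\sqrt{k/n})$ with the ideal state. This holds for all centred embeddings, even one-dimensional ones. Frontier-sized width is therefore needed to minimise the cosine losses of Gu and Fu, however the network is trained (§4).

**Answers: the birthday barrier.** Their experiments ask for the least vertex within distance $D$ of the root. Forward superposition is optimal for this task while $k\le\sqrt n$. Beyond that point it is cheaper to search backwards from the small labels as well. We prove that no use of attention improves on this by more than logarithmic factors (§5).

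Together the two results give the following conclusion: **fitting the ideal state can require quadratically more width than answering the question.**

## 2 Related work

**Capacity of continuous thought.** Continuous chains of thought were introduced by Hao et al. (2024) and analysed by Zhu et al. (2025a,b). Gozeten et al. (2025) and Dinh and Pham (2026) bound the size of a set that one state can store. The latter also prove limits on softmax selection from additive superpositions, and leave multi-vector memory outside their scope. Those results constrain a representation. Our bounds constrain the task and allow unlimited memory.

**Lower bounds for graph search.** The simulation of attention by communication follows Sanford et al. (2023) and Peng et al. (2024). Recent transformer bounds for search (Tomlinson et al., 2026; Ma and Sojoudi, 2026) use specially built instances, as do streaming bounds for distances (Guruswami and Onak, 2013; Assadi et al., 2025).

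The closest average-case result is due to Alon et al. (2023). They show that reporting a path takes $\Omega(\sqrt n)$ neighbourhood queries in a random regular graph of constant degree, and $\Omega(1/(p\sqrt n))$ in $G(n,p)$ for $p\ge1.5\log n/n$. Our bounds allow every query to depend on all edges, and require no path as output. We know of no earlier bound of this kind for sparse Erdős–Rényi graphs. Degree shortcuts on random graphs were observed by Abbe et al. (2024), and Theorem 5 gives their exact value in our setting.

**Techniques.** Lemma 10 adapts the density-restoring partition of Göös et al. (2017) to spread set families (Alweiss et al., 2021; Kupavskii and Zakharov, 2024). Yang and Zhang (2024) and Mao et al. (2025) use related arguments for collisions and pointer chasing. Lemma 9 is a sparse, vector-valued relative of the Gap-Hamming bound (Chakrabarti and Regev, 2012), closest to the estimation form of Hadar et al. (2019). The construction combines bidirectional search (Pohl, 1971) with Bloom filters (Bloom, 1970), which are known superposition codes (Thomas et al., 2021).

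## 3 Problem Setting

**Notation.** Fix $\lambda>1$ and $\varepsilon\in(0,\frac12)$. The letter $K$ denotes constants depending only on these, and $n\to\infty$. We write $|\cdot|$ for cardinality or Euclidean norm, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$, and $\sigma_\ell=\sum_{h=1}^{\ell}\lambda^h$.

**Graph.** Each ordered pair in $[n]^2$ is an edge of $G$ independently with probability $p=\lambda/n$. Loops affect no distance and are included for convenience. We work in the tree regime
$$n^{\varepsilon}\le k:=\lambda^D\le n^{1-\varepsilon}.$$
For a uniform root $r$, let $\Gamma_c$ be the set of vertices at distance $c$ from $r$. Put $V_c=\bigcup_{j\le c}\Gamma_j$ and $k_c=|V_c|$.

A graph is *tame* if every in-ball and out-ball of radius $j\le D$ has at most $\Lambda\lambda^j$ vertices, where $\Lambda=K\log n$. By Lemma 8, $G$ is tame with probability at least $1-n^{-10}$.

Let $Z_j$ be the generation sizes of a Poisson$(\lambda)$ Galton–Watson tree. We use the classical facts that $Z_j/\lambda^j\to W$ in $L^2$, that $\mathbb EW=1$, and that $\mathbb P(W=0)$ equals the extinction probability $\xi$ (Athreya and Ney, 1972, Ch. I).

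**Three tasks.** Given unit embeddings $u_v$, put $S=\sum_{v\in V_D}u_v$. The ideal state is $z_D^*=S/\sqrt{k_D}$.

- **IDEAL.** Given $r$, output a unit vector $z$. The score is $\cos(z,z_D^*)$.
- **LEXMIN.** Given $r$, output $\min V_D$.
- **CHOICE.** Given distinct $r,v_0,v_1$, with $G$ conditioned on exactly one $v_i$ lying in $V_D$, output that $i$.

The first two come from Gu and Fu. The third uses the question format of Zhu et al.

**Cascade transformer architecture.** There is one start token, and one token per edge holding the embeddings of its endpoints. A layer maps $z$ to
$$\mathrm{LN}\big(\tilde z+\mathrm{MLP}(\tilde z)\big),\qquad \tilde z=z+\sum_x\operatorname{softmax}_x(z^\top W_{QK}x)\,W_{OV}x,$$
where $\mathrm{LN}(y)=y/|y|$ and the ReLU MLP has width $d$. In Gu and Fu's recursion, keys read sources and values read targets. We let both maps read either endpoint.

**Readers and bandwidth.** Our lower bounds apply to a larger class. A *reader* knows the query vertices and has unlimited memory, computation and randomness. It accesses $G$ by adaptively choosing $b$ and a function $\phi:[n]^2\to\{0,\dots,2^b-1\}$, and requesting
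$$\sum_{e\in G}\phi(e)\bmod 2^b\qquad\text{or}\qquad\max_{e\in G}\phi(e).$$
Its *bandwidth* $C$ is the worst-case sum of the $b$'s. Using maxima, a reader can list the edges in any prescribed set of pairs at $O(\log n)$ bits per edge.

Say that attention has *precision* $b$ if its logits are $b$-bit fixed-point numbers, the largest logit is subtracted, and the summands of the softmax numerator and denominator are rounded to $b$-bit fixed point and added exactly. A head with value dimension $d'$ then uses one maximum and $d'+1$ sums. Thus $L$ layers, each of total value dimension at most $d$, form a reader with
$$C=O\big(Ld\,(b+\log n)\big).\tag{1}$$
MLPs, readouts and attention to earlier thoughts cost nothing. For a discrete or continuous chain of thought, $L$ counts layers times steps. As in Gu and Fu's ideal-copy assumption, edge tokens do not attend to one another.

**Block protocols.** Split $[n]$ into $q=\lceil8\lambda\rceil$ intervals of size at most $2n/q$. Player $i$ holds the edges leaving interval $i$, and the players write bits on a common board. By announcing partial sums and maxima, they simulate a reader with $qC$ bits.

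## 4 The Cosine Law: how bandwidth limits the ideal state

### 4.1 Compressing the target does not make it cheaper

**Theorem 1 (Cosine law).** *Let $u_1,\dots,u_n$ be unit vectors in any dimension, with mean $\bar u$. Let $\Pi$ consist of the root, coins and answers of a reader of bandwidth $C\ge1$. Then*
$$\|\mathbb E[S\mid\Pi]\|_2\le K\log^2 n\,\Big(\sqrt C+\frac{k}{\sqrt n}\Big)+Kk|\bar u|.$$
*In particular, its unit output $z$ satisfies*
$$\mathbb E\Big[\sqrt{k_D/k}\;\langle z,z_D^*\rangle\Big]\le K\log^2n\,\Big(\sqrt{C/k}+\sqrt{k/n}\Big)+K\sqrt k\,|\bar u|.\tag{2}$$

Some centring is necessary, since identical embeddings make the task trivial. For balanced signs $u_v=\pm1$, the theorem says that estimating the single integer $S$ already costs nearly $k$ bits.

The proof treats one level at a time. After all but its last two hops are revealed, a level's contribution is close to an inner product of two independent inputs. Little of the variance of such a product can be learned by communication (App. B).

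For orthonormal embeddings, (2) is tight up to logarithms when $C\le k$. On tame graphs, listing $V_c$ costs $O(\lambda^c\log^3n)$ bits, and the output $z_c^*$ makes the left side $\Omega(\sqrt{\lambda^c/k})$. The constant output $n^{-1/2}\sum_vu_v$ gives $\Omega(\sqrt{k/n})$.

### 4.2 A floor under both cosine losses

Call the embeddings *standard* if they are orthonormal, or are drawn independently of $G$ and of each other from the uniform distribution on a sphere whose dimension tends to infinity. The reader knows the embeddings.

**Corollary 2 (Loss floor).** *For standard embeddings and $C=o(k/\log^4n)$, every reader has $\mathbb E\cos(z,z_D^*)\le\xi+o(1)$. Bandwidth $\log^5n$ attains $\xi-o(1)$.*

Gu and Fu's losses $\mathcal L_{\rm e2e}$ and $\mathcal L_{\rm sup}$ both contain the cosine deficit of the last state. Below the threshold, both are therefore at least $1-\xi-o(1)$ at every parameter value.

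## 5 The Birthday Barrier: what the answer alone costs

### 5.1 Communication gains little over local search

**Proposition 3 (Path bound).** *Let $H$ contain each pair of a fixed set $U\subseteq[n]^2$ independently with probability $p$. Let $A,T$ be disjoint vertex sets, and let a $C$-bit block protocol on $H$ output a set $B\subseteq T$. For $1<\kappa\le2$, put*
$$m=\frac{2C\log3+20\log n}{\log\kappa},\qquad \mathrm{wt}(X)=|X|+D\Lambda\min(|X|,m).$$
*Then, for $\ell\le D$,*
$$\begin{aligned}\mathbb P\big(H\text{ is tame},\ \mathrm{dist}_H(A,B)\le\ell\big)\le{}& n^{-10}+\frac{4\lambda}{n}(|A|+m)(|T|+m)\\&+\kappa^De^{D^2\Lambda m/n}\,\frac{\sigma_\ell}{n}\,\mathrm{wt}(A)\,\mathbb E\,\mathrm{wt}(B).\end{aligned}\tag{3}$$

The proof refines the transcript so that it exposes about $m$ edges and makes no set of other edges much more likely. The second term bounds the chance that exposed edges connect $A$ to $T$. It has birthday form because each player's own graph is subcritical. The third term bounds the chance of a path that uses an unexposed edge (App. C).

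### 5.2 The least reachable vertex

**Theorem 4 (LEXMIN).** *A reader or block protocol using $C=o(\min(k,\sqrt n))$ bits solves LEXMIN with probability at most $\xi+o(1)$. Bandwidth $\log^5n$ attains $\xi-o(1)$.*

If the search survives, the answer is typically of order $n/k$. With $T$ an interval of roughly that size, the birthday term is of order $C^2/n+C/k$ (App. D.1).

An algorithm that makes $P$ passes with $s$ bits of memory over edges sorted by source is a block protocol with $qPs$ bits. Beating $\xi$ by a constant therefore needs $Ps=\Omega(\min(k,\sqrt n))$, for any number of passes.

### 5.3 Two candidates: the exact value of shortcuts

**Theorem 5 (CHOICE).** *If $\log^5n\le C=o(\sqrt k/\log^4n)$, the optimal accuracy of readers of bandwidth $C$ on CHOICE converges to*
$$a_\lambda=\tfrac12\mathbb E\max(W,W')=\tfrac12+\tfrac14\mathbb E|W-W'|\in(\tfrac12,1),$$
*where $W'$ is an independent copy of $W$. The upper bound also holds for block protocols.*

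The optimal rule ignores the root and picks the candidate with more ancestors a few steps back. Further bandwidth gives no asymptotic gain until two searches can nearly meet (App. D.2).

### 5.4 A Möbius cascade attains all three thresholds

The map $x\mapsto x-\mathrm{ReLU}(x-\theta)=\min(x,\theta)$ has $a=1$ and $\eta=-1$ in Gu and Fu's parameters. It therefore lies on their Möbius manifold $1+\eta a=0$. Applied coordinatewise to sparse codes, it turns a sum into a Bloom filter.

**Theorem 6 (Matching construction).** *Let $M^*$ equal $k$ for IDEAL, $\min(k,\sqrt n)$ for LEXMIN, and $\sqrt k$ for CHOICE. For each task there is a one-head cascade with this MLP, at most $2D$ layers and width $O(M^*\log^3n)$ that succeeds with probability $1-o(1)$. For LEXMIN and CHOICE, the answer maximises a linear readout. For IDEAL, thresholding a linear readout gives $V_D$, and hence $z_D^*$. The construction works in exact arithmetic and at precision $O(\log n)$.*

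The network first searches backwards from the possible answers, and then uses the result to prune the forward search (App. E). Combining this with (1) proves the widths in the table of §1.

**Corollary 7 (Optimal width).** *At polylogarithmic depth and precision, the least width achieving vanishing error is within polylogarithmic factors of $M^*$. For IDEAL, the target embeddings are standard and any readout is allowed.*

## 6 Conclusion and Discussion

**The question answered.** Hypothesis (R3) is optimal up to logarithms for recovering the ideal state. For LEXMIN it is optimal when $k\le\sqrt n$, and excessive by about $k/\sqrt n$ beyond that. For CHOICE, a given width reaches twice the depth of forward superposition.

**Contributions.** We proved (i) a cosine law valid in every embedding dimension, (ii) average-case communication bounds with exact limiting scores, and (iii) matching one-head constructions.

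**Limitations and Outlook.** The transformer lower bounds assume finite-precision attention and non-interacting edge tokens. They do not cover full transformers that preprocess the graph. The mean degree is constant, and logarithmic gaps remain. We do not show that training finds the bidirectional construction. Whether supervision on answers alone finds it is a natural next question.

## References

- E. Abbe, S. Bengio, A. Lotfi, C. Sandon, O. Saremi. How far can transformers reason? The globality barrier and inductive scratchpad. NeurIPS, 2024.
- N. Alon, A. Grønlund, S. F. Jørgensen, K. G. Larsen. Sublinear time shortest path in expander graphs. arXiv:2307.06113, 2023.
- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Ann. Math., 2021.
- S. Assadi, G. Hoppenworth, J. Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841, 2025.
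- K. Athreya, P. Ney. *Branching Processes*. Springer, 1972.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. CACM, 1970.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- Dinh Minh Hai, Pham Tien Kha. Structural limits of parallel search in continuous chain-of-thought. arXiv:2612.26327, 2026.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- H. A. Gozeten et al. Continuous chain of thought enables parallel exploration and reasoning. Preprint, 2025.
- H. Gu, J. Fu. Emergence of frontier superposition: Möbius attractor and cascade supervision. arXiv:2605.18820, 2026.
- V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing. CCC, 2013.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
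- S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.
- A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. Adv. Math., 2024.
- X. Ma, S. Sojoudi. Transformers provably learn graph search. arXiv:2611.13594, 2026.
- X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination. ITCS, 2025.
- B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the transformer architecture. COLM, 2024.
- I. Pohl. Bi-directional search. Machine Intelligence 6, 1971.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- A. Thomas, S. Dasgupta, T. Rosing. A theoretical perspective on hyperdimensional computing. JAIR, 2021.
- K. Tomlinson, T. Schnabel, A. Swaminathan, J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.
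- G. Yang, J. Zhang. Communication lower bounds for collision problems via density increment arguments. STOC, 2024.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian. Reasoning by superposition. arXiv:2505.12514, 2025a.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian. Emergence of superposition. arXiv:2509.23365, 2025b.

## A Core lemmas

### A.1 Lemma 8: frontier growth

**Lemma 8.** *For $j\le D$, let $X_j=|\Gamma_j|/\lambda^j$, where $\Gamma_j$ is the out-sphere or in-sphere of a vertex.*

*(a) $\mathbb Ee^{\theta_0X_j}\le K$ for a constant $\theta_0>0$. Hence, for a suitable constant in $\Lambda$, $G$ is tame with probability at least $1-n^{-10}$.*

*(b) $1-K\lambda^j/n\le\mathbb EX_j\le1$, and $\mathbb E|X_h-X_j|\le K(\lambda^{-j/2}+k/n)$ for $j\le h\le D$.*

*(c) Let $j\to\infty$. The variables $X_j$ of a fixed number of distinct vertices converge jointly in law to independent copies of $W$. Also $\mathbb P(\Gamma_j=\emptyset)\to\xi$, and $k_D/k-\frac{\lambda}{\lambda-1}X_j\to0$ in $L^1$.*

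*Proof.* **Step 1: exponential moment.** Couple the search so that $|\Gamma_j|\le Z'_j$, where $Z'$ is a branching process with $\mathrm{Bin}(n,p)$ offspring. The functions $\psi_j(\theta)=\log\mathbb Ee^{\theta Z'_j/\lambda^j}$ satisfy
$$\psi_{j+1}(\theta)\le\lambda\big(e^{\psi_j(\theta/\lambda)}-1\big).$$
Put $\beta=4/(\lambda-1)$ and $\theta_0=\min(\frac12,\frac1\beta)$. We claim $\psi_j(\theta)\le\theta+\beta\theta^2$ on $[0,\theta_0]$, which is clear for $j=0$. Inductively, $x=\psi_j(\theta/\lambda)\le2\theta/\lambda\le1$, so
$$\psi_{j+1}(\theta)\le\lambda(x+x^2)\le\theta+(\beta+4)\theta^2/\lambda=\theta+\beta\theta^2.$$
Markov's inequality and a union bound give tameness.

**Step 2: mean.** Given the first $j$ levels, the mean of $|\Gamma_{j+1}|$ is
$$(n-k_j)\big(1-(1-p)^{|\Gamma_j|}\big)\ge\lambda|\Gamma_j|-Kk_j^2/n.$$
By (a), $\mathbb EX_{j+1}\ge\mathbb EX_j-K\lambda^j/n$. Summing gives the lower bound on $\mathbb EX_j$, and the coupling gives the upper bound. Thus $\mathbb E|X_j-Z'_j/\lambda^j|\le Kk/n$. The $j$th increment of the martingale $Z'_j/\lambda^j$ has variance $O(\lambda^{-j})$, which proves (b).

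**Step 3: limits.** At fixed depth, the explorations are disjoint with probability $1-o(1)$ and converge to independent Poisson trees. Part (b) extends the joint convergence to growing $j$. Fixed depths give $\liminf\mathbb P(\Gamma_j=\emptyset)\ge\xi$, and convergence to $W$ gives the reverse bound on the upper limit. Finally, apply (b) to $k_D/k=\sum_{h\le D}\lambda^{h-D}X_h$. ∎

Put $j_*=\lfloor\log_\lambda\log n\rfloor$. On a tame graph, listing $j_*$ levels from a vertex costs $O(\log^4n)$ bits. We call this a *short exploration*, and abort it if it exceeds that budget.

### A.2 Lemma 9: estimating a sparse inner product

**Lemma 9.** *Let $x_1,\dots,x_N$ be Bernoulli$(\pi)$ and let $y_1,\dots,y_N$ be centred vectors with $|y_i|\le Y$, all independent. Suppose $\Pi$ takes at most $2^{C}$ values, and $x,y$ are independent given $\Pi$. Then $Q=\sum_ix_iy_i$ satisfies*
$$\|\mathbb E[Q\mid\Pi]\|_2^2\le Y^2(N\pi^2+3C).$$

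*Proof.* **Step 1: reveal the inputs in opposite orders.** Write $\mathbb E_\Pi$ for expectation given $\Pi$, and set
$$\hat x_i=\mathbb E[x_i\mid\Pi,x_{<i}],\qquad\hat y_i=\mathbb E[y_i\mid\Pi,y_{>i}],\qquad Q'=\sum_i(x_i-\hat x_i)(y_i-\hat y_i).$$
Conditional independence gives $\mathbb E_\Pi Q'=0$ and
$$\mathbb E_\Pi\langle Q,Q'\rangle=\sum_{i,j}\mathbb E_\Pi[x_j(x_i-\hat x_i)]\;\mathbb E_\Pi\langle y_j,y_i-\hat y_i\rangle.$$
The first factor vanishes for $j<i$, and the second for $j>i$. The sum therefore equals $\sum_is_i$, where
$$s_i=\big(\mathbb E_\Pi x_i^2-\mathbb E_\Pi\hat x_i^2\big)\big(\mathbb E_\Pi|y_i|^2-\mathbb E_\Pi|\hat y_i|^2\big).$$
Orthogonality of martingale differences also gives $\mathbb E_\Pi|Q'|^2=\sum_is_i$. Expanding $\mathbb E_\Pi|Q-\mathbb E_\Pi Q-Q'|^2\ge0$ yields
$$\mathbb E_\Pi|Q-\mathbb E_\Pi Q|^2\ge\sum_is_i\ge\sum_i\mathbb E_\Pi\big[x_i^2|y_i|^2-Y^2\hat x_i^2-|\hat y_i|^2\big].$$
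Unconditionally, $\mathbb E|Q|^2=\sum_i\mathbb E\,x_i^2|y_i|^2$. Hence
$$\|\mathbb E_\Pi Q\|_2^2\le Y^2\sum_i\mathbb E\hat x_i^2+\sum_i\mathbb E|\hat y_i|^2.$$

**Step 2: information.** Pinsker's inequality and independence of the coordinates give
$$\mathbb E\hat x_i^2\le\pi^2+\tfrac12I(x_i;\Pi\mid x_{<i}),\qquad\mathbb E|\hat y_i|^2\le2Y^2I(y_i;\Pi\mid y_{>i}).$$
By the chain rule, each of the two sums of informations is at most the entropy of $\Pi$, which is at most $C$. ∎

### A.3 Lemma 10: exposing few edges

**Lemma 10.** *Let $H$ be as in Proposition 3, and let $\kappa>1$. Fix a deterministic block protocol sending exactly $C$ bits. There is a filtration $(\mathcal F_\tau)_{\tau=0}^C$ with adapted edge sets $\emptyset=F_0\subseteq\dots\subseteq F_C\subseteq H$ such that:*

*(i) $\mathcal F_\tau$ determines the first $\tau$ bits;*

*(ii) the edges of $F_\tau\setminus F_{\tau-1}$ belong to one player;*

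*(iii) $\mathbb P(J\subseteq H\mid\mathcal F_\tau)\le(\kappa p)^{|J|}$ for every set of pairs $J$ disjoint from $F_\tau$;*

*(iv) $\mathbb E\,\kappa^{|F_C|/2}\le3^C$.*

*Proof.* **Step 1: partition.** Every atom will be a product of sets of inputs, one set per player. Take $\mathcal F_0$ trivial.

Given an atom of $\mathcal F_{\tau-1}$, let $\mu$ be the conditional law of the next speaker's input. The next bit splits its support into at most two sets. Call either one $\mathcal Y_1$ and partition it as follows. While $\mathcal Y_j\ne\emptyset$, choose an inclusion-maximal set $J_j$ of that player's pairs, disjoint from $F_{\tau-1}$, with
$$\mu(x\supseteq J_j\mid\mathcal Y_j)\ge(\kappa p)^{|J_j|}.$$
The empty set satisfies the inequality, so $J_j$ exists. The inputs in $\mathcal Y_j$ containing $J_j$ form a new part, on which $F_\tau=F_{\tau-1}\cup J_j$. The remaining inputs form $\mathcal Y_{j+1}$.

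Maximality gives (iii) for the speaker's pairs. The other players' conditional laws are unchanged, so (iii) holds in general by independence. Properties (i) and (ii) hold by construction.

**Step 2: potential.** Let $\Phi_\tau$ be the probability of the current atom divided by $p^{|F_\tau|}$. Then $\Phi_0=1$, and $\Phi_\tau\le1$ because every graph in the atom contains $F_\tau$. On the part taken from $\mathcal Y_j$, put $\rho_\tau=\mu(\mathcal Y_j)$. By construction,
$$\Phi_\tau\ge\Phi_{\tau-1}\,\rho_\tau\,\kappa^{|F_\tau\setminus F_{\tau-1}|}.$$
Therefore $\kappa^{|F_C|}\le\prod_\tau\rho_\tau^{-1}$. Moreover,
$$\mathbb E[\rho_\tau^{-1/2}\mid\mathcal F_{\tau-1}]=\sum_{\rm bit}\sum_j\frac{\mu(\mathcal Y_j)-\mu(\mathcal Y_{j+1})}{\sqrt{\mu(\mathcal Y_j)}}\le\sum_{\rm bit}\int_0^{\mu(\mathcal Y_1)}\frac{dx}{\sqrt x}\le2\sqrt2.$$
Iterating proves (iv). ∎

## B Proof of Theorem 1 and Corollary 2: the cosine law

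**Setup.** Put $\tilde u_v=u_v-\bar u$ and $S_c=\sum_{v\in\Gamma_c}\tilde u_v$, so that $S=k_D\bar u+\sum_{c\le D}S_c$. Lemma 8 gives $\|k_D\bar u\|_2\le Kk|\bar u|$ and $\|S_0\|_2+\|S_1\|_2\le K$. Fix $2\le c\le D$.

**Step 1: two independent inputs.** Let $\mathcal H$ consist of the root, the coins and all edges leaving $V_{c-3}$, with $V_{-1}=\emptyset$. It determines $\Gamma_{c-2}$ and $R=[n]\setminus V_{c-2}$. Give Alice the edges leaving $\Gamma_{c-2}$, and Bob those leaving $R$. Given $\mathcal H$, all these pairs are still independent Bernoulli$(p)$.

For $v\in R$, define
$$x_v=\mathbf 1\{v\in\Gamma_{c-1}\},\qquad y_v=\mathbf 1\{\mathrm{outdeg}(v)\le\Lambda\lambda\}\sum_{w:(v,w)\in G}\tilde u_w,$$
and put $Q=\sum_{v\in R}x_vy_v$. The $x_v$ depend on Alice's input and are independent Bernoulli$(\pi)$, with $\pi\le p|\Gamma_{c-2}|$. The $y_v$ depend on Bob's input, are independent, and have norm at most $2\Lambda\lambda$. They are centred, because an out-neighbourhood is uniform given its size.

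**Step 2: simulation.** Given $\mathcal H$, Alice and Bob simulate the reader with a transcript $\Pi'$ of at most $2C$ bits. Each transcript specifies a product set, so their inputs remain conditionally independent. The pair $(\mathcal H,\Pi')$ determines $\Pi$. Jensen's inequality and Lemma 9 give
$$\|\mathbb E[Q\mid\Pi]\|_2^2\le4\Lambda^2\lambda^2\big(np^2\,\mathbb E|\Gamma_{c-2}|^2+6C\big)\le K\log^2n\,(k^2/n+C).$$

**Step 3: collisions.** Let $e_w\ge0$ be the number of edges from $\Gamma_{c-1}$ to $w$, minus $\mathbf 1\{w\in\Gamma_c\}$. On tame graphs, $Q-S_c=\sum_we_w\tilde u_w$ and $e_w\le\Lambda\lambda$.

The $e_w$ are exchangeable because $r$ is uniform. Since $\sum_w\tilde u_w=0$ and $\sum_w|\tilde u_w|^2\le n$,
$$\mathbb E\Big|\sum_we_w\tilde u_w\Big|^2=(\mathbb Ee_1^2-\mathbb Ee_1e_2)\sum_w|\tilde u_w|^2\le\mathbb E\sum_we_w^2.$$
By Lemma 8(b),
$$\mathbb E\sum_we_w=\lambda\mathbb E|\Gamma_{c-1}|-\mathbb E|\Gamma_c|\le Kk^2/n.$$
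Non-tame graphs contribute $O(n^4\cdot n^{-10})$ to these second moments. Hence $\|Q-S_c\|_2^2\le K(k^2/n)\log n$.

**Putting it together.** Steps 2 and 3 give $\|\mathbb E[S_c\mid\Pi]\|_2\le K\log n\,(\sqrt C+k/\sqrt n)$. Summing over the $O(\log n)$ levels proves the first claim. Inequality (2) follows from $\mathbb E\langle z,S\rangle=\mathbb E\langle z,\mathbb E[S\mid\Pi]\rangle$. ∎

**Proof of Corollary 2.** Standard embeddings satisfy $\mathbb E|\bar u|\le n^{-1/2}$ and $\mathbb E|S|^2=O(k)$. Also $|z_D^*|\to1$ in $L^2$, since in the spherical case $\mathbb E(|z_D^*|^2-1)^2$ is at most $2$ divided by the dimension. Thus $\cos(z,z_D^*)-\langle z,z_D^*\rangle\to0$ in $L^1$.

Add a short exploration from $r$ to the reader. By Lemma 8(c), it then knows a number $\hat w$ with $\hat w-k_D/k\to0$ in probability. Fix $\delta>0$ and a continuous $g:[0,\infty)\to[0,1]$ that is $0$ near zero and $1$ on $[\delta,\infty)$. The function $\tilde g(x)=g(x)/\sqrt x$ is bounded and uniformly continuous. By Cauchy–Schwarz,
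$$\mathbb E\big[g(k_D/k)\langle z,z_D^*\rangle\big]=k^{-1/2}\,\mathbb E\big[\tilde g(\hat w)\langle z,S\rangle\big]+o(1).$$
The reader knows $\tilde g(\hat w)z$, so this is $o(1)$ by Theorem 1, applied conditionally on the embeddings. Therefore $\mathbb E\cos(z,z_D^*)\le\mathbb P(k_D\le\delta k)+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ gives the upper bound.

For attainment, output the normalised $z_{j_*}^*$. It has cosine $1$ when $\Gamma_{j_*}=\emptyset$. Given any graph and root, its overlap with $z_D^*$ has nonnegative mean over the embeddings. ∎

## C Proof of Proposition 3: the path bound

**Setup.** Fix the coins, pad the protocol to exactly $C$ bits, and apply Lemma 10. Write $F=F_C$. By (iv) and Markov's inequality, $\mathbb P(|F|>m)\le n^{-10}$.

**Step 1: an exposed connection needs a bridge.** Let $A_\tau$ be $A$ together with the targets of edges in $F_\tau$. Let $T_\tau$ be $T$ together with their sources. A *bridge at time $\tau$* is a simple path of positive length in $H\setminus F_\tau$, from $A_\tau$ to $T_\tau$, whose edges all belong to one player.

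Suppose $F$ contains a path from $A$ to $T$. Let $\tau\ge1$ be the first time $F_\tau$ contains one, and take a simple such path. Consider a maximal run of its edges lying in $F_\tau\setminus F_{\tau-1}$. This run starts in $A_{\tau-1}$ and ends in $T_{\tau-1}$. By (ii), it is a bridge at time $\tau-1$.

**Step 2: bridges are rare.** The interior vertices of a bridge lie in the interval of its first vertex. By (iii), given $\mathcal F_\tau$, a prescribed pair is joined by a bridge with probability at most
$$\sum_{h\ge1}(2n/q)^{h-1}(\kappa p)^h\le2\kappa p\le4\lambda/n.$$
At the first time $\tau$ that a bridge exists, its pair of endpoints lies in
$$(A_\tau\times T_\tau)\setminus(A_{\tau-1}\times T_{\tau-1}),$$
where the second product is empty for $\tau=0$. Otherwise the same path would have been a bridge earlier.

These sets of new pairs are adapted and disjoint. Over all times with $|F_\tau|\le m$, their sizes sum to at most $(|A|+m)(|T|+m)$. Summing the conditional probabilities gives
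$$\mathbb P\big(|F|\le m,\ F\text{ connects }A\text{ to }T\big)\le\frac{4\lambda}{n}(|A|+m)(|T|+m).$$

**Step 3: paths with unexposed edges.** Subgraphs of tame graphs are tame. It therefore remains to consider an atom of $\mathcal F_C$ on which $F$ is tame, has at most $m$ edges, and does not connect $A$ to $T$. This atom fixes $B$.

A simple path from $A$ to $B$ must use $s\ge1$ distinct edges outside $F$, say $(v_1,w_1),\dots,(v_s,w_s)$ in order. Put
$$j_0=\mathrm{dist}_F(A,v_1),\qquad j_i=\mathrm{dist}_F(w_i,v_{i+1})\ \ (0<i<s),\qquad j_s=\mathrm{dist}_F(w_s,B).$$
If the path has length at most $\ell$, then $h:=s+\sum_ij_i\le\ell$.

Let $\alpha_j\lambda^j$ count the vertices at $F$-distance $j$ from $A$, and let $\beta_j\lambda^j$ count those at $F$-distance $j$ to $B$. Let $n\gamma_j\lambda^j$ count the ordered pairs at $F$-distance $j$. The edges of $F$ have at most $m$ sources and $m$ targets. Tameness therefore gives
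$$\sum_{j\le D}\alpha_j\le\mathrm{wt}(A),\qquad\sum_{j\le D}\beta_j\le\mathrm{wt}(B),\qquad\gamma_0=1,\qquad\gamma_j\le\nu:=\Lambda m/n\ \ (1\le j\le D).$$
By (iii), the expected number of edge tuples in $H\setminus F$ with a given profile $(j_0,\dots,j_s)$ is at most
$$\kappa^s\,\frac{\lambda^h}{n}\,\alpha_{j_0}\beta_{j_s}\prod_{0<i<s}\gamma_{j_i}.$$

Fix $h,j_0,j_s$. Then $(j_1+1,\dots,j_{s-1}+1)$ is a composition of $N=h-1-j_0-j_s$, empty when $N=0$. Let $c_N$ be the total weight of such compositions when parts equal to $1$ have weight $1$ and larger parts have weight $\nu$. Then $c_0=1$ and
$$c_N=c_{N-1}+\nu\sum_{i<N-1}c_i,$$
so $c_N\le(1+D\nu)^N\le e^{D^2\nu}$. Summing over $h,j_0,j_s$, and averaging over atoms and coins, gives the last term of (3). ∎

## D Proof of Theorems 4 and 5: the limiting scores

Since $q$ is constant, it suffices to prove the upper bounds for block protocols.

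### D.1 LEXMIN

**Step 1: the answer is small unless the search dies.** Take $\kappa=\min(2,\lambda^{\varepsilon/2})$. Then $m=O(C+\log n)=o(\min(k,\sqrt n))$. Put $\omega=\sqrt{k/m}\to\infty$ and $t=\lceil\omega n/k\rceil$.

Given its size, $V_D$ is a uniform subset of $[n]$. By Lemma 8(c),
$$\mathbb P(\min V_D>t)\le\mathbb E\,e^{-\omega k_D/k}\le\xi+o(1).$$

**Step 2: small reachable vertices cannot be named.** We have $\mathbb P(r\le t)=o(1)$. Given $r>t$, apply Proposition 3 with $H=G$, $A=\{r\}$, $T=[t]$ and $\ell=D$. Let $B$ consist of the output if it lies in $T$, and be empty otherwise.

The second term of (3) is $O(m^2/n+m\omega/k)=o(1)$. Since $\kappa^D\le n^{\varepsilon/2}$ and $\sigma_D=O(n^{1-\varepsilon})$, the third is $O(n^{-\varepsilon/2}\log^4n)$. Thus the output lies in $V_D\cap[t]$ with probability $o(1)$. With Step 1, this proves the upper bound.

**Step 3: attainment.** A short exploration finds all of $V_D$ with probability $\xi-o(1)$. ∎

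### D.2 CHOICE

**Setup.** Work with unconditioned $G$, and let $\mathcal E$ be the event that exactly one candidate lies in $V_D$. By symmetry and Lemma 8(b), each candidate lies in $V_D$ with probability $(1+o(1))\sigma_D/n$. Both do with probability $O(\mathbb Ek_D^2/n^2)=o(k/n)$. Hence
$$\mathbb P(\mathcal E)=(2+o(1))\,\sigma_D/n.\tag{4}$$
Take $\kappa=1+\log^{-2}n$. Then $\kappa^D\to1$ and $D\Lambda m=O((C+\log n)\log^4n)=o(\sqrt k)$. Choose an integer $\rho$ such that
$$D\Lambda m=o(\lambda^\rho),\qquad\lambda^{2\rho}=o(k).$$

**Step 1: reveal three neighbourhoods.** Reveal all pairs leaving a vertex at distance less than $\rho$ from $r$. Also reveal all pairs entering a vertex at distance less than $\rho$ to $v_0$ or $v_1$. This determines the radius-$\rho$ out-sphere $A$ of $r$ and the radius-$\rho$ in-spheres $B_0,B_1$ of the candidates. Put
$$X=|A|/\lambda^\rho,\qquad Y_i=|B_i|/\lambda^\rho.$$
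The unrevealed pairs remain independent Bernoulli$(p)$. Let $H$ be the graph on these pairs. Given the revealed data, the protocol is a block protocol on $H$.

**Step 2: the middle of the path is unrevealed.** With probability $1-o(k/n)$, $G$ is tame and both candidates are at distance more than $2\rho$ from $r$. In that case $A$ is disjoint from $T=B_0\cup B_1$.

Suppose also that $\mathcal E$ holds and the output $i$ is correct. Remove the first and last $\rho$ edges of a shortest path from $r$ to $v_i$. Each remaining edge has its source at distance at least $\rho$ from $r$, and its target at distance at least $\rho$ to $v_i$. Its target is also at distance at least $\rho$ to $v_{1-i}$, since otherwise $v_{1-i}\in V_D$. These edges therefore lie in $H$, and $\mathrm{dist}_H(A,B_i)\le D-2\rho$.

**Step 3: apply the path bound.** Apply (3) conditionally on the revealed data whenever $A\cap T=\emptyset$, and average. By Lemma 8(a), its second term has mean $O(\lambda^{2\rho}/n)=o(k/n)$. In the third term,
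$$\mathrm{wt}(A)\le\lambda^\rho(X+o(1)),\qquad\mathrm{wt}(B_i)\le\lambda^\rho(Y_i+o(1)),\qquad\lambda^{2\rho}\sigma_{D-2\rho}\le\sigma_D,$$
and the prefactor $\kappa^De^{D^2\Lambda m/n}$ tends to $1$. Dividing by (4) gives
$$\mathbb P(\text{correct}\mid\mathcal E)\le\tfrac12\,\mathbb E[XY_{\rm out}]+o(1).\tag{5}$$
By Lemma 8, $X,Y_0,Y_1$ converge to independent copies of $W$, with bounded moments of every order. Since $Y_{\rm out}\le\max(Y_0,Y_1)$, the right side is at most $a_\lambda+o(1)$.

**Step 4: attainment.** Make a short backward exploration from each candidate, and choose the one with the larger sphere at depth $j_*$. Apply (5) to the reader that always gives the *opposite* answer. By Lemma 8(b), that reader has $Y_{\rm out}-\min(Y_0,Y_1)\to0$ in probability. Its accuracy is therefore at most
$$\tfrac12\mathbb E\min(W,W')+o(1)=1-a_\lambda+o(1).$$
The original reader thus has accuracy at least $a_\lambda-o(1)$. Finally, $0<\mathbb P(W=0)<1$ gives $\frac12<a_\lambda<1$. ∎

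## E Proof of Theorem 6: the matching construction

**Step 1: pruned search.** Fix a target set $T$ and a depth $f\le D$. Let $B$ be the set of vertices at distance at most $D-f$ to $T$, computed by $D-f$ backward steps. Write $N^+(R)$ for the out-neighbours of a set $R$. Starting from $R_0=\{r\}$, put
$$R_{c+1}=\begin{cases}R_c\cup N^+(R_c),&c<f,\\R_c\cup(N^+(R_c)\cap B),&c\ge f.\end{cases}$$
On a path of length at most $D$ from $r$ to $T$, every vertex after the first $f$ steps lies in $B$. Hence
$$V_D\cap T\subseteq R_D\subseteq V_D,\qquad R_D\subseteq V_f\cup B.$$
On tame graphs, all these search sets have size at most $M=\lceil\Lambda(\lambda^f+|T|\lambda^{D-f})\rceil$. Choose the parameters as follows.

| Task | $T$ | $f$ |
|---|---|---|
| IDEAL, or LEXMIN with $k\le\sqrt n\log n$ | $\emptyset$ | $D$ |
| LEXMIN with $k>\sqrt n\log n$ | $[t]$, where $t=\lceil(n/k)\log n\rceil$ | $\lceil\log_\lambda\sqrt n\rceil$ |
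| CHOICE | $\{v_0,v_1\}$ | $\lceil D/2\rceil$ |

In each case $M=O(M^*\log^2n)$. In the first row, $R_D=V_D$. In the third, $R_D$ contains exactly the reachable candidate, and (4) shows that $G$ remains tame with probability $1-o(1)$ after conditioning.

In the second row, $\min R_D=\min V_D$ unless $\Gamma_f\ne\emptyset$ and $\min V_D>t$. This exception has probability at most
$$\mathbb E\big[\mathbf 1\{X_f>0\}\,e^{-(k_D/k)\log n}\big].$$
It tends to zero by Lemma 8(c), because $\limsup\mathbb P(0<X_f\le\delta)\le\mathbb P(0<W\le\delta)$, which vanishes as $\delta\to0$.

**Step 2: codes.** Take $h=\lceil3\log_2n\rceil$ groups of $2M$ coordinates. The code $\chi_v$ has one independent, uniformly placed $1$ in each group. Let $\chi(R)$ be the coordinatewise OR of the codes of $R$.

If $|R|\le M$ and $v\notin R$, then $\chi_v\le\chi(R)$ with probability at most $2^{-h}\le n^{-3}$. The $O(D)$ sets in Step 1 do not depend on the codes. By a union bound and averaging, some fixed choice of codes has no such false positive on a $1-o(1)$ fraction of instances. Consider such an instance.

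**Step 3: layers.** The state $z=(z^0,z^R,z^B)$ has dimension $d=1+4Mh\le n$. It starts at $\mathrm{LN}(1,\chi_r,\chi(T))$. Edge $(v,w)$ has token $(0,\chi_v,\chi_w)$. The start token is $(1,0,0)$ and has value zero. With $\alpha=n^2+1$, use the following layers.

| Layers | Edge logit | Start logit | Edge value |
|---|---|---|---|
| $D-f$ backward | $n\langle z^B,\chi_w\rangle$ | $n(h-\frac12)z^0$ | $(0,0,\alpha\chi_v)$ |
| $f$ forward | $n\langle z^R,\chi_v\rangle$ | $n(h-\frac12)z^0$ | $(0,\alpha\chi_w,0)$ |
| $D-f$ pruned | $n\langle z^R,\chi_v\rangle+n\langle z^B,\chi_w\rangle$ | $n(2h-\frac12)z^0$ | $(0,\alpha\chi_w,0)$ |

The logits are bilinear and the values are linear. Every layer clamps at $\theta=d^{-1/2}$ and then normalises.

**Step 4: invariant.** Let $R,B$ now denote the current sets after $\ell$ layers. We claim that $z/z^0\in[0,1]^d$ equals $1$ on the support of $(1,\chi(R),\chi(B))$, and is at most $\delta_\ell\le\frac14$ elsewhere. This holds initially with $\delta_0=0$, and it implies $\theta\le z^0\le1$.

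Call an edge *active* if Step 1 uses it in the current step. Every active edge has the largest logit, so its attention weight is at least $1/\alpha$. An inactive edge tests at least one coordinate outside the support. Its logit is therefore below the start logit by at least $nz^0/4\ge\sqrt n/4$. Inactive edges thus have total weight at most $\zeta=n^2e^{-\sqrt n/4}$.

After the residual addition, every coordinate in the new support is at least $\theta$, and every other coordinate is at most $\delta_\ell+\alpha\zeta$. Clamping makes the supported coordinates exactly equal. So we may take
$$\delta_{\ell+1}=\sqrt d\,(\delta_\ell+\alpha\zeta).$$
For $\ell\le2D$ this gives $\delta_\ell\le2Dn^D\alpha\zeta=o(1)$, which closes the induction. At precision $O(\log n)$, rounding preserves the ties and a logit gap of order $\sqrt n$. The inactive summands then round to zero, and the invariant holds with $\delta_\ell=0$.

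**Step 5: readout.** Give vertex $v$ the linear score $\langle z^R,\chi_v\rangle-z^0v/(4n)$. In units of $z^0$, a member of $R_D$ scores exactly $h-v/(4n)$, and a non-member scores at most $h-\frac34$. The largest score identifies $\min R_D$. Comparing the two candidates solves CHOICE. Thresholding at $(h-\frac12)z^0$ recovers $R_D$. ∎
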